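# The Chvátal Rank and the Number of Facets of the Three-Index Assignment Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The axial 3-index assignment problem of order $n$ has $n^3$ variables and $3n$ equations. We determine, for large $n$, how far this formulation is from a complete linear description of the convex hull of its solutions. We show that its linear programming relaxation has Chvátal rank $\Theta(n^4)$. The order is unchanged if one first adds all valid inequalities whose integer coefficients have $o(n^3)$ binary digits, among them the clique facets. We also show that the polytope has $n^{(1+o(1))n^3}$ facets, and that the largest integer coefficient needed to write them is $n^{(1/2+o(1))n^3}$. The three lower bounds come from one embedding theorem, which produces sections of the polytope having almost its full dimension and a structure prescribed by a small Boolean circuit.

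## 1. Introduction

Let $I,J,K$ be disjoint $n$-sets, and call a set with one element in each of them a *triplet*. The *(axial) three-index assignment problem* asks for a cheapest partition of $I\cup J\cup K$ into triplets. Let $A$ be the incidence matrix of elements versus triplets, $e$ a vector of ones, and $N=n^3$. The linear programming relaxation and the *three-index assignment polytope* are

$$P=\{x\in\mathbb R^N : Ax=e,\ x\ge0\},\qquad P_I=\operatorname{conv}(P\cap\mathbb Z^N).$$

The coordinates of every $x\in P$ sum to $n$.

The study of $P_I$ was begun by Balas and Saltzman [4]. They proved that $\dim P_I=n^3-3n+2$ for $n\ge3$, so that $Ax=e$ defines the affine hull of $P_I$, and they obtained $O(n^6)$ facets from cliques. Further facets and faster separation algorithms followed [3, 9, 13]. For instance, the bull and comb facets of Gwan and Qi [13] have coefficients in $\{0,1,2\}$ and Chvátal rank at most 2. Our subject is how much of $P_I$ lies beyond such families.

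We use three measures. The first is the number $f(n)$ of facets of $P_I$. For the second, let the *size* of a facet be the least $\|a\|_\infty$ over all integer inequalities $ax\le a_0$ defining it, and let $\Delta(n)$ be the largest size. For the third, recall that the *Chvátal closure* of a polytope $Q$ is

$$Q'=\{x : ax\le\lfloor\max\nolimits_{y\in Q}ay\rfloor\ \text{ for all integer vectors } a\}.$$

Put $Q^{(0)}=Q$ and $Q^{(r+1)}=(Q^{(r)})'$. The *Chvátal rank* of $P$ is the least $r$ with $P^{(r)}=P_I$.

We prove that there are constants $c_1,c_2>0$ such that, for all sufficiently large $n$,

$$c_1n^4\ \le\ \operatorname{rank}P\ \le\ c_2n^4,\tag{1.1}$$

$$(c_1n/\log^3n)^{n^3}\ \le\ f(n)\ \le\ n^{n^3},\tag{1.2}$$

$$(c_1n/\log^3n)^{n^3/2}\ \le\ \Delta(n)\ \le\ (n+1)^{n^3/2}.\tag{1.3}$$

Logarithms are to base 2. With two indices the rank is zero. With three it is of order $N^{4/3}$, which is superlinear in the number of variables.

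These questions have a long history for 0-1 polytopes in general. Chvátal, Cook and Hartmann [7] gave lower bounds on the rank of several classical formulations. Eisenbrand and Schulz [10] bounded the rank of every polytope in $[0,1]^N$ by $O(N^2\log N)$, and Del Pia [8] improved this to $O(N^2)$, which for $P$ means $O(n^6)$. Rothvoß and Sanità [16] constructed polytopes of rank $\Omega(N^2)$. Bárány and Pór [5] showed that a 0-1 polytope can have $N^{\Omega(N)}$ facets, and Castillo and Ferroni [6] reached $N^{(1-o(1))N}$. Coefficients of size $N^{(1/2-o(1))N}$ arise from the work of Håstad [14] and of Alon and Vũ [1].

The extremal examples in these papers are random or specially built. Reductions are known that place other polytopes in faces of $P_I$, or in projections of faces [2, 15]. They spend at least one element of $I\cup J\cup K$ on each encoded coordinate, and so reach only $O(n)$ dimensions. Our lower bounds require control of order $n^3$ dimensions, and for (1.2) and (1.3) of almost all of them.

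In section 2 we prove the upper bounds. Section 3 contains the embedding theorem. We apply it to the rank in section 4, and to the number and size of the facets in section 5. We use two standard facts [17, §23.1]: if $Q$ is a rational polytope, then so is $Q'$, and $F'=F\cap Q'$ for every face $F$ of $Q$.

## 2. Upper Bounds for $P$ and $P_I$

The first two bounds follow from the usual volume and determinant arguments (see [11]), applied to vertices with only $n$ ones.

**Proposition 2.1.** For $n\ge3$, $f(n)\le n^N$ and $\Delta(n)\le(n+1)^{N/2}$.

*Proof.* Let $d=N-3n+2$. Project $P_I$ injectively onto $d$ of the coordinates. The image is a full-dimensional 0-1 polytope inside the simplex $\{x\ge0,\ \sum x_t\le n\}$, whose volume is $n^d/d!$. A triangulation without new vertices therefore has at most $n^d$ simplices. Every facet of the image contains a facet of one of them, so $f(n)\le(d+1)n^d\le n^N$.

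By Cramer's rule, a facet of the image has an equation whose coefficients are $d\times d$ minors of a matrix with rows $(x,-1)$, where $x$ is a vertex. These rows have length at most $\sqrt{n+1}$, and Hadamard's inequality gives the second bound. ‖

The next lemma adapts the double induction of Eisenbrand and Schulz [10]. Call a vector $a$ *settled* after $r$ rounds if $ax$ has the same maximum over $P^{(r)}$ as over $P_I$.

**Lemma 2.2.** Let $a^0=0,a^1,\dots,a^h$ be integer vectors such that $\|a^j-\theta_ja^{j-1}\|_\infty\le\eta_j$ for some $\theta_j\ge0$. Put $g_j=\lceil2n\eta_j\rceil$. Then $a^h$ is settled after $2\sum_jg_j+2n\max_jg_j$ rounds.

*Proof.* For a set $M$ of disjoint triplets, let $P_M$ be the face of $P$ on which $x_t=1$ for all $t\in M$. It contains an integer point. Let $r(m,j)$ be the least $r$ such that, whenever $|M|=n-m$, the function $a^jx$ has the same maximum over $P^{(r)}\cap P_M$ as over $P_I\cap P_M$. Clearly $r(0,j)=r(m,0)=0$. We claim that

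$$r(m,j)\le\max\{r(m-1,j),\,r(m,j-1)\}+2g_j.$$

Let $|M|=n-m<n$, and let $\beta$ be the maximum of $a^jx$ over $P_I\cap P_M$. Let $r$ be at least the maximum on the right, and put $Q=P^{(r)}\cap P_M$. Since $|(a^j-\theta_ja^{j-1})x|\le n\eta_j$ on $P$, we have $a^jx\le\beta+g_j$ on $Q$.

Suppose $a^jx\le\beta+g$ holds on $Q$ for an integer $g\ge1$, and let $F$ be the face where it is tight. On $F$ we have $x_t<1$ for all $t\notin M$. Indeed, $x_t=0$ if $t$ meets a member of $M$; otherwise $x_t=1$ would give $a^jx\le\beta$, because $r\ge r(m-1,j)$. Thus every point of $F'$ has $x_t=0$ for all $t\notin M$. As $|M|<n$, it follows that $F'=\emptyset$. Hence $a^jx<\beta+g$ on $Q'$, and $a^jx\le\beta+g-1$ on $Q''$.

Repeating this step $g_j$ times proves the claim. Induction now gives $r(m,j)\le2(g_1+\dots+g_j)+2m\max_ig_i$. ‖

**Corollary 2.3.** An integer vector $a$ with $\|a\|_\infty<2^h$ is settled after $4n(n+h)$ rounds.

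*Proof.* Let $a^j$ be $2^{j-h}a$ rounded toward zero, and take $\theta_j=2$, $\eta_j=1$. ‖

With Proposition 2.1 this bounds the rank by $O(n^4\log n)$. For the cube, the corresponding logarithm was first removed by Del Pia [8]. We remove it here by showing that at most scales one can round with small error.

**Lemma 2.4.** Let $c\in\mathbb R^N$, and for $j\ge1$ put

$$\delta_j=\min\{\|\lambda c-a\|_\infty : 4^j\le\lambda\le4^{j+1},\ a\in\mathbb Z^N\}.$$

Then $\sum_j\delta_j\le3N$.

*Proof.* Fix an integer $i\ge2$. Put $S_1=\{0\}$. Let $S_{j+1}=S_j\cup(S_j+2\cdot4^j)$ if $\delta_j>2^{-i}$, and $S_{j+1}=S_j$ otherwise. Then $S_j\subseteq[0,4^j]$, and a point added at step $j$ differs from an old point by a number in $[4^j,3\cdot4^j]$.

By induction, the points $\lambda c$ with $\lambda\in S_j$ are at pairwise distance greater than $2^{-i}$ in the maximum norm on $\mathbb R^N/\mathbb Z^N$. There can be at most $2^{iN}$ such points, so at most $iN$ indices $j$ have $\delta_j>2^{-i}$. Since every $\delta_j\le1/2$, we obtain $\sum_j\delta_j\le\sum_{i\ge2}2^{1-i}iN=3N$. ‖

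**Theorem 2.5.** The Chvátal rank of $P$ is $O(n^4)$.

*Proof.* It suffices to settle every integer $a$ with $\|a\|_\infty\le(n+1)^{N/2}$. Choose $h=O(N\log n)$ so that $c=4^{-h}a$ has $\|c\|_\infty\le1/16$. Let $\lambda_j,a^j$ attain $\delta_j$, with $\lambda_h=4^h$ and $a^h=a$.

In Lemma 2.2 take $\eta_1=2$. For $j\ge2$ take $\theta_j=\lambda_j/\lambda_{j-1}\le16$ and $\eta_j=\delta_j+16\delta_{j-1}$. Then $\max g_j=O(n)$, and Lemma 2.4 gives $\sum g_j\le h+2n(2+51N)=O(n^4)$. ‖

## 3. Sections of $P_I$ Induced by Circuits

In this section we show that many linked copies of a family of sets can be placed in a section of $P_I$.

Fix integers $B\ge14$, $L\ge2$ and $s\ge1$. Put

$$b=Bs,\qquad q=(B-13)^3s^2L^5(L-1),$$

and assume $q<s^3$. Let $H=\{\mathrm{in},\mathrm{out}\}\cup G\cup W$ be a disjoint union with $|G|=|W|=s$. Form $q$ copies

$$H_g=\{\omega_{g-1},\omega_g\}\cup G_g\cup W,\qquad g=1,\dots,q,$$

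in which $\omega_{g-1}$ represents "in" and $\omega_g$ represents "out". The sets $G_g$ are pairwise disjoint, and $W$ is common to all copies. Let $V$ consist of all these elements and $q$ further elements $\mu_1,\dots,\mu_q$.

For $Y\subseteq H$, let $[g,Y]\in\{0,1\}^V$ be the incidence vector of $\mu_g$ together with the copy of $Y$ in $H_g$. For a family $\mathcal Y$ of subsets of $H$, put

$$\Pi=\operatorname{conv}\bigl(\{0\}\cup\{[g,Y]:1\le g\le q,\ Y\in\mathcal Y\}\bigr).$$

We say that $\mathcal Y$ has *complexity* at most $\Gamma$ if its incidence vectors are exactly the outputs of a Boolean circuit with at most $\Gamma$ inputs and gates of fan-in at most two.

**Theorem 3.1.** There is an absolute constant $C_0$ with the following property. If $\mathcal Y$ has complexity at most $\Gamma$ and $n\ge bL^2+C_0(bL+\Gamma)$, then there is a map

$$\Phi:\mathbb R^V\to\mathbb R^N,\qquad\Phi(\xi)=\bar x+\tfrac1{25}\Psi\xi,$$

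with $\Psi$ an integer matrix, such that

(i) $\Phi(\Pi)\subseteq P_I$;

(ii) $\Phi(\xi)\in P_I$ implies $\xi\in25\Pi$;

(iii) $A\Phi(\xi)=e$ for all $\xi$, and $\Phi([g,Y])\in P$ for all $g$ and all $Y\subseteq H$, whether or not $Y\in\mathcal Y$.

The proof needs two auxiliary results. The first lets a small set of elements control a much larger set of triplets.

Number the classes $I,J,K$ as $0,1,2$ modulo 3. We shall designate certain pairwise disjoint triplets as *cells*. There are $bL^2$ *main cells* $(p,\alpha,\beta)$, with *position* $0\le p<b$, first label $0\le\alpha<L$ and second label $0\le\beta<L$. There are also $6bL$ cells called *tokens*, indexed by $(i,\kappa,p,\lambda)$, where $i$ is a class, $\kappa\in\{1,2\}$, $p$ is a position and $\lambda$ a label. The element of class $i+\kappa$ of this token is its *proxy*. We use four types of triplets.

- The main cells themselves.
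- *Free triplets*, whose elements lie in main cells with three distinct positions.
- *Pickups*, consisting of the two non-proxy elements of a token $(i,\kappa,p,\lambda)$ and the element of class $i+\kappa$ of a main cell with position $p$ and $\kappa$-th label $\lambda$.
- *Mirrors*, consisting of the proxies of three tokens $(i,\kappa,p_i,\lambda_i)$, $i=0,1,2$, with the same $\kappa$.

For a free triplet let $p_i$ be the position of its element of class $i$. The *cost* of a free triplet or a mirror is $(p_0-p_1)^2+(p_0-p_2)^2$.

Let the free triplet $t$ have its element of class $i$ in the cell $(p_i,\alpha_i,\beta_i)$. We say that $t$ *calls* the six tokens $(i,1,p_i,\alpha_i)$ and $(i,2,p_i,\beta_i)$. It determines the six pickups joining these tokens to the respective cells, and the two mirrors formed by their proxies. Together with $t$, these triplets partition the three main cells and six tokens concerned.

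A *chain* is a set of $k\ge0$ free triplets whose $3k$ positions are distinct, and which can be ordered so that each of $p_0,p_1,p_2$ increases. The *standard partition* of a chain $M$ consists of $M$, its pickups and mirrors, and the main cells that $M$ does not meet.

**Lemma 3.2.** Let $M$ be a chain. Consider a partition, into triplets of the four types, of the union of all main cells and the tokens called by $M$. It has at least $|M|$ free triplets. If it has exactly $|M|$, then its free triplets and mirrors have total cost at least $3\operatorname{cost}(M)$, with equality only for the standard partition.

*Proof.* Let $k=|M|$, and call a main cell *open* if it is not a member of the partition. Every called token is covered by one pickup and one mirror. The pickups with $\kappa=1$ meet open cells at $3k$ distinct positions. Exactly $2k$ elements of class 0 in main cells are covered by pickups. The number of free triplets is therefore the number of open cells minus $2k$, which is at least $k$.

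If equality holds, there is one open cell at each position of $M$, and there are no others. The two pickups at that position determine both labels of the cell. Hence the free triplets cover the same elements as $M$.

The free triplets, the mirrors with $\kappa=1$ and the mirrors with $\kappa=2$ now give three matchings of the three position sets of $M$. By the strict rearrangement inequality, the increasing matching is the unique cheapest one. ‖

We next represent the vectors $[g,Y]$ by chains. To each $v\in\bigcup_gH_g\setminus W$ we assign a free triplet $t^1(v)$ with $\alpha_0\ne0$. We let $t^0(v)$ be the triplet obtained from it by changing $\alpha_0$ to 0.

If $g$ has the base-$s$ digits $g_0,g_1,g_2$, then $t^1(\omega_g)$ has all labels 1. Its positions are $(g_0,\ s+g_1,\ 2s+g_2)$, each increased by $3s$ when $g$ is odd.

For the sets $G_g$, fix a list of $(B-13)^3$ triples $(\sigma_0,\sigma_1,\sigma_2)$ of integers in $[6,B-2]$ whose entries differ pairwise by at least 2. By mixed-radix notation, identify $g\in\{1,\dots,q\}$ with a choice of one such triple, two offsets $0\le o_1,o_2<s$, and six labels with $\alpha_0\neq0$. The $j$-th element of $G_g$, $0\le j<s$, receives the triplet with these labels and with positions

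$$(s\sigma_0+j,\ \ s\sigma_1+o_1+j,\ \ s\sigma_2+o_2+j).$$

This triplet determines $j$ and $g$, so all the $t^1(v)$ are distinct.

For $Y\subseteq H$, form $M(g,Y)$ by taking, for each $v\in H_g\setminus W$, the triplet $t^1(v)$ if $v$ is in the copy of $Y$, and $t^0(v)$ otherwise. This is a chain of $s+2$ triplets whose cost depends only on $g$. The *record* of $(g,Y)$ is the 0-1 vector made up of one bit per token, showing whether $M(g,Y)$ calls it, the incidence vector of $Y\cap W$, and the binary digits of the cost.

**Lemma 3.3.** There is a conjunction of $O(bL+\Gamma)$ clauses, each with one to three literals, whose satisfying assignments, restricted to certain distinguished variables, are exactly the records of the pairs $(g,Y)$ with $Y\in\mathcal Y$.

*Proof.* We build a circuit whose inputs are $g$ and the inputs of the circuit for $\mathcal Y$, and whose output is the record. Values of $g$ out of range are read as 1.

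The assumption $q<s^3$ gives $B^3=O(s)$ and $L<s$. Thus looking up $(\sigma_0,\sigma_1,\sigma_2)$ takes $O(B^3\log B)=O(b)$ gates. The offsets, labels, positions of $\omega_{g-1},\omega_g$, and cost take $(\log b)^{O(1)}=O(b)$ gates. The indicator vector of an interval of positions takes $O(b)$ gates, and that of a label takes $O(L)$.

Each token bit is then a function of a bounded number of these indicator bits and of at most one bit of $Y$. That bit does not depend on $g$. Indeed, $Y$ affects only the label $\alpha_0$, and the $j$-th element of $G_g$ always has $p_0\equiv j\pmod s$; for positions below $6s$ we first exchange the bits "in" and "out" according to the parity of $g$.

The circuit has size $O(bL+\Gamma)$. Take a variable for each input, gate and output, and the usual clauses expressing each gate. ‖

*Proof of Theorem 3.1.* Let $y$ denote the variables of Lemma 3.3, with $y_h$ corresponding to bit $h$ of the record. Introduce 0-1 variables $\mu$, $\rho_h$ for each record bit, and $u_{C\ell}$ for each literal $\ell$ of each clause $C$. Impose

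$$\rho_h\le\mu,\qquad\rho_h\le y_h\le\rho_h+1-\mu,\qquad u_{C\ell}\le\ell(y),\qquad\mu\le\sum_{\ell\in C}u_{C\ell}\le1.\tag{3.1}$$

If $\mu=1$, then $y$ satisfies all clauses and $\rho$ is the record of a pair $(g,Y)$ with $Y\in\mathcal Y$. Every such record occurs. If $\mu=0$, then $\rho=0$ and $y$ is arbitrary. This freedom is what will give a section rather than a projection.

*Realizing (3.1) by triplets.* Introduce complements $\bar v$, with $v+\bar v=1$, for $\mu$ and the components of $\rho$ and $y$. Write (3.1) as

$$\rho_h+\rho'_h+\bar\mu=1,\qquad\rho_h+\bar y_h+*=1,\qquad\rho'_h+y_h+*=1,$$

$$u_{C\ell}+\bar\ell+*=1,\qquad\sum_{\ell\in C}u_{C\ell}+u'_C=1,\qquad u'_C+\mu+*=1,$$

where $\rho'_h$, $u'_C$ and each $*$ are new 0-1 variables. Create a cell for each equation, including the equations $v+\bar v=1$. Let each variable *own* the cells of the equations in which it occurs. If $h$ is the bit of a token, let $\bar\rho_h$ own that token as well.

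For a variable $v$ owning $E_1,\dots,E_r$ we use three copies of the ring of [12]. Create cells $E'_1,\dots,E'_r$. For each class $i$ create elements $a_1,\dots,a_r$ of class $i+1$ and $a'_1,\dots,a'_r$ of class $i+2$. The *ring triplets* are the cells $E'_j$ and, with subscripts modulo $r$,

$$T_{ij}=\{E_j(i),a_j,a'_j\},\qquad F_{ij}=\{E'_j(i),a_{j+1},a'_j\},$$

where $E(i)$ is the element of class $i$ of $E$. The elements $a_j,a'_j$ force each ring to use all its $T_{ij}$ or all its $F_{ij}$. The cells $E'_j$ force the three rings to agree. So there are two states. In the state $v=1$, all $T_{ij}$ and $E'_j$ are used and the owned cells are covered. In the state $v=0$, all $F_{ij}$ are used and the owned cells are untouched.

The construction uses $bL^2+O(bL+\Gamma)$ elements of each class, the same number in each. This fixes $C_0$. Partition the remaining elements into *padding* triplets. Call a triplet *allowed* if it is of one of the four types, a ring triplet or a padding triplet.

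*A face of $P_I$.* A solution using only allowed triplets gives a 0-1 solution of (3.1). The part left uncovered by its ring and padding triplets is exactly as in Lemma 3.2, with $M=\emptyset$ if $\mu=0$ and $M=M(g,Y)$ if $\mu=1$. Hence each of the following linear conditions defines a face of the face defined by its predecessors:

(a) only allowed triplets have nonzero value;

(b) the values of the free triplets sum to $(s+2)\mu$;

(c) the total cost of free triplets and mirrors is three times the number represented by the cost digits in $\rho$.

Let $F$ be the resulting face of $P_I$. At its vertices the partition of Lemma 3.2 is standard.

We parametrize these vertices by an affine map $\Lambda(\xi,y,u)$ with integer coefficients. For $\xi\in\mathbb R^V$, give the free triplets the values

$$z(\xi)=\sum_g\xi(\mu_g)\,\chi^{M(g,\emptyset)}+\sum_{v\in\bigcup H_g\setminus W}\xi(v)\bigl(\chi^{t^1(v)}-\chi^{t^0(v)}\bigr),$$

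where $\chi$ denotes an incidence vector. A pickup or mirror receives the sum of $z_t$ over the free triplets $t$ that determine it. A main cell receives 1 minus the sum of $z_t$ over the free triplets that meet it.

Put $\mu=\sum_g\xi(\mu_g)$. A token bit of $\rho$ is the sum of $z_t$ over the triplets calling the token. The bit of $w\in W$ is $\xi(w)$. A cost digit is the sum of $\xi(\mu_g)$ over those $g$ for which the digit is 1. The remaining variables are determined from $\mu,\rho,y,u$ by the equations. Ring triplets receive $v$ or $1-v$, as described above. Padding triplets receive 1, and all other triplets 0.

By construction, $\Lambda$ satisfies $Ax=e$ and (a)–(c) identically. The vertices of $F$ are exactly the points $\Lambda(\xi,y,u)$ for which $\xi=0$ or $\xi=[g,Y]$ with $Y\in\mathcal Y$, and $y,u$ are 0-1 vectors satisfying (3.1).

Moreover, $\Lambda(\xi,y,u)$ determines $\xi$. For $v\in\bigcup H_g$, the value $\xi(v)$ is either $z_{t^1(v)}$ or a bit of $\rho$. The values $\xi(\mu_g)$ are then found in turn from

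$$z_{t^0(\omega_g)}+z_{t^1(\omega_g)}=\xi(\mu_g)+\xi(\mu_{g+1})\qquad(0\le g<q),$$

where $\xi(\mu_0)$ is read as 0.

*The section.* Let all components of $y^\circ$ be $1/2$ and all components of $u^\circ$ be $1/24$. Define

$$\Phi(\xi)=\Lambda(\xi/25,\,y^\circ,\,u^\circ).$$

To prove (i), we first show that

$$\Lambda(0,y,u)\in P_I\quad\text{whenever}\quad\tfrac14\le y\le\tfrac34,\ \ 0\le u\le\tfrac1{12}.\tag{3.2}$$

Choose a random truth assignment with mean $y$. In each clause $C$, select at most one true literal, choosing a true literal $\ell$ with probability $u_{C\ell}/\ell(y)\le1/3$. This is a random 0-1 solution of (3.1) with $\mu=0$ and mean $(y,u)$, which proves (3.2). In particular $\Phi(0)\in P_I$.

Now let $\xi=[g,Y]$ with $Y\in\mathcal Y$, and let $\Lambda(\xi,y^*,u^*)$ be a vertex of $F$. The point

$$(y',u')=\tfrac{25}{24}(y^\circ,u^\circ)-\tfrac1{24}(y^*,u^*)$$

lies in the box of (3.2). Hence

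$$\Phi(\xi)=\tfrac1{25}\Lambda(\xi,y^*,u^*)+\tfrac{24}{25}\Lambda(0,y',u')\in P_I,$$

and (i) follows by convexity.

If $\Phi(\xi)\in P_I$, then $\Phi(\xi)\in F$ by (a)–(c). Write it as a convex combination of vertices of $F$. Since $\Lambda$ determines its first argument, $\xi/25\in\Pi$. This is (ii).

For (iii) it remains to check nonnegativity. At $\Phi([g,Y])$ we have $\mu=1/25$ and $\rho_h\in\{0,1/25\}$, so (3.1) holds with $y^\circ,u^\circ$. All variables in the equations therefore lie in $[0,1]$, and so do the values of the ring triplets. Since $M(g,Y)$ is a chain, the triplets of the four types have values in $\{0,\frac1{25},\frac{24}{25},1\}$. ‖

## 4. The Chvátal Rank of $P$

Following the approach of Rothvoß and Sanità [16], we track a point that moves only slightly in each round, because every integer inequality cutting it off has large coefficients. Here the obstruction is passed from each copy $H_g$ to the next. There will be order $n^2$ copies, each accounting for order $n^2$ rounds.

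Let $k$ be large and $\ell=\lfloor k/100\rfloor$. For a 0-1 string $d_0,\dots,d_{k-1}$ put

$$\theta_i=\sum_{j=i}^{k-1}d_j3^{i-j-1},\qquad\theta=\theta_0.$$

Given numbers $U,U',Q_0,\dots,Q_k,R_0,\dots,R_k$, their $2k+3$ *residuals* are

$$U-Q_0,\quad Q_i-Q_{i+1},\quad r_i=3R_i-R_{i+1}-d_iQ_i,\quad R_k,\quad U'-R_0\qquad(0\le i<k).$$

Their *defect* $D$ is the sum of the absolute values of the residuals. The defect is zero when $Q_i=U$, $R_i=\theta_iU$ and $U'=\theta U$.

**Lemma 4.1.** For every string, $|U'-\theta U|\le D$. For large $k$ there is a string with $3^{-\ell}\le\theta\le\frac32\,3^{-\ell}$ for which no integers $U,U',Q_i,R_i$ satisfy

$$12D<U\le3^{3\ell},\qquad D\le k/100.\tag{4.1}$$

*Proof.* Solving backwards gives

$$R_i=\sum_{j=i}^{k-1}3^{i-j-1}(d_jQ_j+r_j)+3^{i-k}R_k.$$

Each $|Q_j-U|$ is at most the sum of the absolute values of the residuals of the first two kinds. Hence $|R_i-\theta_iU|\le D-|U'-R_0|$, which gives the first assertion.

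Consider the $2^{k-\ell}$ strings that begin with $\ell-1$ zeros followed by a one. All of them satisfy the bounds on $\theta$. Suppose one admits integers satisfying (4.1). We have $\theta_i\ge1/3$ if $d_i=1$, and $\theta_i\le1/6$ if $d_i=0$. Thus $d_i=1$ if and only if $R_i>U/4$. Consequently $U$, $R_0$ and the residuals determine all $Q_i$, and then $d_0,R_1,d_1,R_2,\dots$ in turn.

Since $|R_0|\le U$, there are at most $3\cdot3^{6\ell}\le3\cdot2^{k/10}$ choices of $(U,R_0)$. Since $\sum_{r\in\mathbb Z}32^{-|r|}=33/31$, there are at most

$$32^{k/100}(33/31)^{2k+3}\le2^{k/4}$$

choices of residuals. The product of these bounds is less than $2^{k-\ell}$, so some string admits no such integers. ‖

Fix such a string with $k=\lfloor s/8\rfloor-1$. For each symbol $v$ among the $Q_i$ and $R_i$, reserve four elements $v^-,v^1,v^2,v^3$ of $G$. The *basic sets* are

- $\{v^-,v^j\}$ for each $v$ and $j=1,2,3$;
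- $\{\mathrm{in},Q_0^-\}$, $\{\mathrm{out},R_0^-\}$ and $\{R_k^-\}$;
- $\{Q_i^1,Q_{i+1}^-\}$ for $0\le i<k$;
- $\{R_i^1,R_i^2,R_i^3,R_{i+1}^-\}$, with $Q_i^-$ added if $d_i=1$, for $0\le i<k$.

Let $\mathcal Y$ consist of all unions of pairwise disjoint basic sets, including the empty union. A basic set has at most five elements, and an element lies in at most five basic sets. So each basic set meets at most 20 others. A circuit can take one input per basic set and output the union of the chosen sets if they are disjoint, and $\emptyset$ otherwise. Hence $\mathcal Y$ has complexity $O(s)$.

We apply Theorem 3.1 with $B=14$, $L=2$ and $s=\lfloor c_0n\rfloor$, for a sufficiently small constant $c_0>0$. Then $q=32s^2$. Put

$$p_g=[g,\emptyset]+\tfrac1{42}\sum_{Z\text{ basic}}\bigl([g,Z]-[g,\emptyset]\bigr).$$

For $c\in\mathbb R^V$ write $U_g=c(\omega_{g-1})$. In the copy $H_g$, give each symbol $v$ the value $-c(v^-)$, and take $U=U_g$ and $U'=U_{g+1}$. Let $D_g$ be the resulting defect.

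**Lemma 4.2.** We have $p_g\in\Pi$, and for every $c$ there is $p'_g\in\Pi$ with $cp'_g\ge cp_g+D_g/42$.

*Proof.* The basic sets can be divided into 21 classes of pairwise disjoint sets. Averaging over the classes shows that

$$[g,\emptyset]+\sum_Z\tau_Z\bigl([g,Z]-[g,\emptyset]\bigr)\in\Pi\quad\text{whenever all }\tau_Z\in[0,\tfrac1{21}].$$

Let $c(Z)$ be the sum of $c$ over the copy of $Z$ in $H_g$. Take $\tau_Z=1/21$ if $c(Z)>0$, and $\tau_Z=0$ otherwise. The resulting point has value $cp_g+\frac1{42}\sum_Z|c(Z)|$.

Each residual is a signed sum of values $c(Z)$: that of the corresponding basic set, and those of the pairs $\{v^-,v^j\}$ for which $v^j$ belongs to it. No basic set is used for two residuals. Hence $D_g\le\sum_Z|c(Z)|$. ‖

For $1\le m\le q$ and $\varepsilon\ge0$ define

$$x(m,\varepsilon)=\Phi\Bigl(2^{-m}[1,\emptyset]+\sum_{g=1}^m2^{g-m-1}p_g+\varepsilon\chi^{\omega_0}\Bigr).$$

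By Theorem 3.1(i), $x(m,0)\in P_I$. Put $\gamma=k/210000$.

**Lemma 4.3.** Let $n$ be large and $\theta^{m+1}\le\varepsilon\le\theta^m$. If $x(m,\varepsilon)\in P^{(r)}$, then $x(m,(1-1/\gamma)\varepsilon)\in P^{(r+1)}$.

*Proof.* Denote the second point by $x'$. Let $a$ be an integer vector and $\delta$ its maximum over $P^{(r)}$. We must show $ax'\le\lfloor\delta\rfloor$. Define $U_g,D_g$ from the integer vector $c=a\Psi$. Then

$$ax(m,\varepsilon)=ax(m,0)+\varepsilon U_1/25.$$

If $\varepsilon U_1\ge25\gamma$, then $ax'\le ax(m,\varepsilon)-1\le\lfloor\delta\rfloor$.

If $\varepsilon U_1\le\sum_{g\le m}2^{g-m-1}D_g/42$, replace each $p_g$ by $p'_g$ in $x(m,0)$. This gives a point of $P_I$ with value at least $ax'$. The maximum of $a$ over $P_I$ is an integer not exceeding $\delta$, so again $ax'\le\lfloor\delta\rfloor$.

Suppose neither case holds. Then

$$0<\varepsilon U_1<25\gamma,\qquad D_g<84\cdot2^{m-g}\varepsilon U_1\quad(g\le m).$$

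By Lemma 4.1, $|U_{g+1}-\theta U_g|\le D_g$. Since $\theta\to0$ as $n$ grows,

$$|U_m-\theta^{m-1}U_1|\le\sum_{g<m}\theta^{m-1-g}D_g\le\frac{168\,\varepsilon U_1}{1-2\theta}\le200\,\theta^mU_1.$$

Thus $\frac12\theta^{m-1}U_1\le U_m\le2\theta^{m-1}U_1$. For large $n$ it follows that

$$12D_m<1008\,\theta^mU_1\le2016\,\theta U_m<U_m,$$

$$U_m<50\gamma\,\theta^{m-1}/\varepsilon\le50\gamma\,\theta^{-2}\le3^{3\ell},$$

$$D_m<2100\gamma=k/100.$$

These are the conditions (4.1), contrary to the choice of the string. ‖

**Theorem 4.4.** The Chvátal rank of $P$ is $\Theta(n^4)$.

*Proof.* The upper bound is Theorem 2.5. Put $r_0=\lfloor\gamma(\ell-1)/2\rfloor=\Omega(n^2)$. Then

$$(1-1/\gamma)^{r_0}\ge\exp(-2r_0/\gamma)\ge3^{1-\ell}\ge2\theta.$$

We show by induction that $x(m,\theta^m)\in P^{((m-1)r_0)}$ for $1\le m\le q$. For $m=1$ the point is the image under $\Phi$ of

$$(\tfrac12-\theta)[1,\emptyset]+\theta\,[1,\{\mathrm{in}\}]+\tfrac12p_1,$$

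so it lies in $P$ by Theorem 3.1(i) and (iii).

Assume the statement for some $m<q$. Apply Lemma 4.3 $r_0$ times, and then take a convex combination with $x(m,0)$. This gives $x(m,2\theta^{m+1})\in P^{(mr_0)}$. The midpoint of this point and $\Phi(p_{m+1})\in P_I$ is $x(m+1,\theta^{m+1})$, which completes the induction.

It remains to see that $x(q,\theta^q)\notin P_I$. In each $H_g$ take the real values of defect zero with $U=\theta^{g-1}$. Set $c(v^j)=v$, $c(v^-)=-v$ and $c(\omega_g)=\theta^g$, and set $c=0$ elsewhere. Every basic set has sum zero, so $c$ vanishes on $25\Pi$. On the argument of $\Phi$ defining $x(q,\theta^q)$, it takes the value $\theta^q>0$. By Theorem 3.1(ii) the point is not in $P_I$. The rank therefore exceeds $(q-1)r_0=\Omega(n^4)$. ‖

**Corollary 4.5.** There is a constant $c_3>0$ with the following property. If $Q$ is obtained from $P$ by adding any valid inequalities for $P_I$ whose coefficients are integers of absolute value less than $2^{c_3n^3}$, then $Q$ has Chvátal rank $\Theta(n^4)$.

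*Proof.* By Corollary 2.3, $P^{(r)}\subseteq Q\subseteq P$ for $r=4n(n+\lceil c_3n^3\rceil)$. The closure operation is monotone, so the rank of $Q$ lies between $\operatorname{rank}P-r$ and $\operatorname{rank}P$. Take $c_3$ small. ‖

In particular, adding all clique, bull and comb facets does not change the order of the rank.

## 5. The Number and Size of the Facets of $P_I$

We now choose the parameters of Theorem 3.1 so that the sets $G_g$ account for almost all triplets. Let $L=\lceil2C_0\log n\rceil$. Let $s$ be the largest power of 2 not exceeding $n/(L^2\log n)$, and put

$$B=\left\lfloor\frac{n-n/\log n}{sL^2}\right\rfloor.$$

For large $n$ we have $B=\Theta(\log n)$, $q<s^3$, and

$$s=\Theta(n/\log^3n),\qquad qs=\bigl(1-O(1/\log n)\bigr)n^3.\tag{5.1}$$

If $\Gamma=O(s\log s)$, then $\Gamma\le bL\le n/L$ for large $n$. Hence $bL^2+C_0(bL+\Gamma)\le n$, and Theorem 3.1 applies to every family of complexity $O(s\log s)$.

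Our first family combines permutations with a counter of logarithmic length, in the spirit of Castillo and Ferroni [6]. The counter lies in the common part $W$, which makes the numbers of facets from the different copies multiply.

**Theorem 5.1.** For some $c_1>0$ and all large $n$, $f(n)\ge(c_1n/\log^3n)^{n^3}$.

*Proof.* Let $W_0\subseteq W$ consist of elements $w_i,w'_i,w''_i$ with weights $2^i,2^i,-2^i$, for $0\le i\le2\log s$. Let $\mathcal Y$ consist of the sets $Y\subseteq G\cup W_0$ for which

$$\operatorname{weight}(Y\cap W_0)=1+2+\dots+|Y\cap G|.$$

A circuit of size $O(s\log s)$ tests this condition and outputs $Y$ or $\emptyset$ accordingly. Every subset of $G$ extends to a member of $\mathcal Y$ by adding elements of $W_0$.

Let $\mathcal C$ be the cone generated by $\Pi$. By Theorem 3.1(iii), the set $S=\Phi^{-1}(P_I)$ is described by $f(n)$ inequalities. Since $0\in\Pi\subseteq S\subseteq25\Pi$, those among them that are tight at 0 describe $\mathcal C$. It suffices to count facets of $\mathcal C$.

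The cone lies in the coordinate subspace $E$ indexed by the $\mu_g$, the sets $G_g$ and $W_0$. Let $\pi$ be any function that maps each $G_g$ bijectively onto $\{1,\dots,s\}$, and put

$$\varphi_\pi(\xi)=\sum_g\sum_{v\in G_g}\pi(v)\xi(v)-\sum_{w\in W_0}\operatorname{weight}(w)\,\xi(w).$$

Any $j$ distinct positive integers have sum at least $1+\dots+j$. So $\varphi_\pi\ge0$ on $\mathcal C$. A generator $[g,Y]$ is tight exactly when its part in $G_g$ is an initial segment in the order given by $\pi$. In particular, some generators are not tight.

Let a linear function $c$ on $E$ vanish on all tight generators. The set $Y=\emptyset$ gives $c(\mu_g)=0$. The sets

$$\{w_i,w''_i\},\qquad\{w'_i,w''_i\},\qquad\{w_i,w'_i,w''_{i+1}\}$$

show that $c(w)=-\lambda\operatorname{weight}(w)$ on $W_0$ for some $\lambda$. Comparing successive initial segments then gives $c(v)=\lambda\pi(v)$ on each $G_g$. Thus $c=\lambda\varphi_\pi$.

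It follows that $\mathcal C$ spans $E$ and that $\varphi_\pi\ge0$ defines a facet. Different functions $\pi$ give different facets. Hence $f(n)\ge(s!)^q\ge(s/3)^{qs}$, and (5.1) gives the result. ‖

**Corollary 5.2.** For some $c_4>0$ and all large $n$, the facets of size at most $c_4n/\log^3n$ make up at most a fraction $2^{-n^3}$ of all facets of $P_I$.

*Proof.* At most $(2C+1)^{n^3}$ facets have size at most $C$. ‖

Our last family uses the growth mechanism behind the large threshold weights of Håstad [14] and of Alon and Vũ [1]. The links $\omega_g$ make the growth factors of the copies multiply.

**Theorem 5.3.** For some $c_1>0$ and all large $n$, $\Delta(n)\ge(c_1n/\log^3n)^{n^3/2}$.

*Proof.* Write $s=2^{m+1}$. Identify $G$ with the pairs $(i,X)$, where $i\in\{1,2\}$ and $X\subseteq\{1,\dots,m\}$. For $\alpha\subseteq\{1,\dots,m\}$ put

$$S(i,\alpha)=\{(i,X):X\supseteq\alpha\},\qquad T(i,\alpha)=\{(i,X):|X\cap\alpha|\text{ is odd}\}.$$

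List the pairs $(i,\alpha)$ with $|\alpha|\ge3$ as $(i_1,\alpha_1),\dots,(i_h,\alpha_h)$, in order of nondecreasing $|\alpha|$. Write $S_j,T_j$ for the corresponding sets. Let $\mathcal Y$ consist of $\emptyset$, the sets $S(i,\alpha)$ with $|\alpha|\le2$, and

$$\{\mathrm{in}\}\cup S_1,\qquad T_j\cup S_{j+1}\quad(1\le j<h),\qquad T_h\cup\{\mathrm{out}\}.$$

We arrange the list so that $(1,\alpha)$ is immediately followed by $(2,\alpha)$. Then $i_j$ alternates, and each union $T_j\cup S_{j+1}$ is disjoint.

The family has $O(s)$ members. Each has a description of $O(\log s)$ bits, from which any bit of its incidence vector is computed with $O(\log s)$ gates. So $\mathcal Y$ has complexity $O(s\log s)$.

Let $c\in\mathbb R^H$ have sum zero on every member of $\mathcal Y$. The binomial theorem gives

$$c(T(i,\alpha))=\sum_{\emptyset\ne\beta\subseteq\alpha}(-2)^{|\beta|-1}c(S(i,\beta)).\tag{5.2}$$

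By Möbius inversion, the numbers $c(S(i,\alpha))$ are free coordinates for $c$ on $G$. In these coordinates the conditions on $c$ are triangular. Hence every value of $c(\mathrm{in})$ extends to a solution.

Put $y_j=|c(S_j)|$ and $y_{h+1}=|c(\mathrm{out})|$. Then $y_1=|c(\mathrm{in})|$ and $y_{j+1}=|c(T_j)|$. We claim that

$$y_{j+1}\ge2^{|\alpha_j|-2}y_j\ge2y_j.$$

By induction, $y_1+\dots+y_{j-1}\le y_j$. In (5.2) for $T_j$, each term with $\beta\ne\alpha_j$ is zero or belongs to an earlier pair, and its coefficient has absolute value at most $2^{|\alpha_j|-2}$. So $y_{j+1}\ge2^{|\alpha_j|-1}y_j-2^{|\alpha_j|-2}y_j$, as claimed. Since $\sum_j(|\alpha_j|-2)\ge s(m/2-2)$, we obtain

$$|c(\mathrm{out})|\ge2^{s(\log s-5)/2}\,|c(\mathrm{in})|.\tag{5.3}$$

Solving in $H_1,\dots,H_q$ in turn gives a linear function that vanishes on $\Pi$ and has coefficient 1 at $\omega_0$. Let $\xi^\circ$ be a relative interior point of $\Pi$. By Theorem 3.1(ii) and (iii), for every $\varepsilon>0$ the point $\Phi(\xi^\circ+\varepsilon\chi^{\omega_0})$ lies in the affine hull of $P_I$ but not in $P_I$. Some one facet is therefore violated for arbitrarily small $\varepsilon$.

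Let $ax\le a_0$ be any integer inequality defining this facet, and put $c=a\Psi$. The inequality is tight at $\Phi(\xi^\circ)$ and valid on $\Phi(\Pi)$. Thus $c$ is constant on $\Pi$, and hence zero there. Also $c(\omega_0)$ is a positive integer. As $\emptyset\in\mathcal Y$, all $c(\mu_g)$ vanish, so (5.3) applies in every copy and gives

$$|c(\omega_q)|\ge2^{qs(\log s-5)/2}.$$

Finally, the column of $\Psi$ indexed by $\omega_q$ is $25\bigl(\Phi([q,\{\mathrm{out}\}])-\Phi([q,\emptyset])\bigr)$. Both points lie in $P$, so this column has $\ell_1$-norm at most $50n$. Therefore

$$\|a\|_\infty\ge\frac{(s/32)^{qs/2}}{50n},$$

and (5.1) gives the result. ‖

Together with Proposition 2.1, Theorems 5.1 and 5.3 prove (1.2) and (1.3).
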